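# How Many Meta-States Does a Low-Rank Markov Chain Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of compressing a Markov chain of rank $d$ into a latent variable model with few meta-states. For one transition this can take superpolynomially many meta-states, and existing provable methods assume anchor states or metastability. We show that these assumptions are unnecessary when the chain is observed at a slightly longer lag. At every lag $t\ge2$, the worst-case number of meta-states needed for a small constant total variation error is $d^{1+\Theta(1/t)}$, up to constant factors. At lag two it is $d^{2-o(1)}$. A deterministic polynomial-time algorithm finds a model with at most $d$ meta-states and error $O(\sqrt{\log(3d)/t})$, even if the chain is only within a constant distance of rank $d$. A lag of order $\log d$ is necessary for any model with $O(d)$ meta-states. None of these bounds depends on the number of states, the mixing time, an eigengap or a condition number.

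## 1 Introduction

Many large dynamical systems have few degrees of freedom. Taxi trips connect thousands of locations but follow a handful of traffic patterns. A protein has a vast configuration space but only a few slow motions. State aggregation aims to describe such a system through a small number of meta-states.

In the *soft aggregation* model [18, 10], a state $x$ draws one of $K$ meta-states, and the meta-state draws the next state:

$$Q(x,y)=\sum_{a=1}^K U(x,a)V(a,y),\qquad U,V\text{ row-stochastic}.\tag{1}$$

We call $Q$ a *$K$-state model*. The aggregation is *hard* if $U$ is binary.

A weaker hypothesis is that the transition matrix $P$ has rank at most $d$. Low-rank chains can be estimated by spectral or likelihood methods [20, 21], but their factors have signs and need not describe any latent variable. Zhang and Wang [20] show that the latent variable representation is governed by the nonnegative rank. Agarwal et al. [1] exhibit rank-$d$ transitions whose exact representation needs $2^{\Omega(\sqrt d)}$ latent states.

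Positive results have therefore relied on additional structure. Duan, Ke and Wang [10] assume that (1) holds with anchor states, a balanced stationary distribution and well-conditioned factors. Duan et al. [11] fit (1) by regularized optimization. Perron cluster analysis [8] and the reduction of projected Markov models to hidden Markov models [16] are justified when there are nearly disjoint metastable sets.

In applications such as molecular dynamics, the model is fitted to $P^t$ for a lag $t$ chosen by the user. This raises the following question.

> *If $P$ has rank $d$, and nothing else is assumed, how many meta-states does $P^t$ need? At what lag do $d$ suffice?*

Let $K(d,t,\eta)$ be the least $K$ with the following property. For every finite chain $P$ of rank at most $d$ and every initial distribution $\mu$, some $K$-state model $Q$ satisfies

$$\mathrm{err}_\mu(P^t,Q):=\sum_x\mu(x)\,\mathrm{TV}(P^t_x,Q_x)\le\eta .$$

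Covering the rows by a net gives $K(d,t,\eta)\le(1+1/\eta)^d$. To our knowledge, no polynomial bound was known at any lag. Mixing arguments do not help, because the chain may mix arbitrarily slowly.

Our contributions are as follows.

**Trade-off between lag and size.** For all $d\ge1$, $t\ge2$ and $0<\eta\le2^{-11}$,

$$\tfrac1{48}\,d^{\,1+\frac1{5t}}\ \le\ K(d,t,\eta)\ \le\ \min\Big\{d^2,\ 12\eta^{-2}d^{\,1+\frac4{\eta(t-1)}}\Big\}.$$

We also show that $K(d,2,\eta)=d^{2-o(1)}$ for every fixed $\eta<1$.

**As many meta-states as the rank.** We have $K(d,t,\eta)\le d$ once $t\ge256\eta^{-2}\log(3d)$. The order $\log d$ is optimal.

**Algorithm.** A deterministic algorithm finds the $d$ meta-states without being told $d$. For a stationary chain it returns a hard aggregation.

**Consequences.** We obtain a gap-free clustering theorem for reversible chains and a guarantee for discounted value functions at every state. We also obtain anchor-free learning guarantees, including a sample size below the $\Omega(nd)$ that general rank-$d$ distributions on $n\times n$ pairs require.

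## 2 Notation, Representability and Algorithm

Logarithms are natural, and $H$ and $I$ denote entropy and mutual information. We often use that total variation distance is convex and does not increase under multiplication by a stochastic matrix.

| Symbol | Meaning |
|---|---|
| $P$, $n$ | Transition matrix, number of states |
| $M_x$ | Row $x$ of a matrix $M$; $P^t_x$ is row $x$ of $P^t$ |
| $\mathrm{TV}(\alpha,\beta)$ | $\frac12\lVert\alpha-\beta\rVert_1$ |
| $\mu$, $\pi$ | An arbitrary initial distribution, a stationary one |
| $X_0,X_1,\dots$ | The chain started from $\mu$ |

### 2.1 Representability

A matrix $M$ is *dominated* by a vector $p$ if $|M(x,z)|\le p(z)$ for all $x,z$. The *mass* of $p$ is $\sum_zp(z)$. The next lemma is the standard barycentric spanner argument [2].

**Lemma 2.1.** *If $M$ has rank at most $d$ and its rows have $\ell_1$ norm at most $b$, then $M$ is dominated by a vector of mass at most $bd$.*

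*Proof.* Among the bases of the row space that consist of rows, choose one of maximum volume. By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$. Let $p$ be the sum of the entrywise absolute values of the basis rows. ∎

The superpolynomial gap between rank and nonnegative rank disappears after a second step.

**Theorem 2.2.** *If $P$ has rank at most $d$ and $t\ge2$, then $P^t$ is exactly a $d^2$-state model.*

*Proof.* Write $P(x,z)=\phi_x^T\psi_z$ with $\phi_x,\psi_z\in\mathbb R^d$. Carathéodory's theorem for cones gives $w\ge0$, with at most $d^2$ nonzero entries, such that $\sum_z\psi_z\phi_z^T=\sum_zw_z\psi_z\phi_z^T$. Hence $P^2=P\,\mathrm{diag}(w)P$, and

$$P^t(x,y)=\sum_zw_zP(x,z)\,P^{t-1}(z,y).$$

Summing over $y$ shows that the weights $w_zP(x,z)$ add up to one. ∎

### 2.2 Algorithm

Our algorithm needs much less than exact low rank.

**Assumption 2.1.** There is a real matrix $L$ of rank at most $d$ with $\|P_x-L_x\|_1\le1/2$ for every $x$.

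For a horizon $m$, define

$$e_m(u)=\sum_zP(u,z)\,\mathrm{TV}\big(P^m_z,\ P^{m+1}_u\big).$$

This measures how much one step from $u$ changes the prediction of a distant state. It is non-increasing in $m$. The algorithm applies the filtering rule from facility location [17] with these radii.

**Algorithm 1.** *Input:* $P$ and $m$. *Output:* a map $c$ from states to centers.

1. For each $u$, set $S_u=\{z:\mathrm{TV}(P^m_z,P^{m+1}_u)\le4e_m(u)\}$.
2. Process the states in non-decreasing order of $e_m(u)$.
3. If $S_u$ meets $S_v$ for an existing center $v$, set $c(u)=v$. Otherwise make $u$ a center and set $c(u)=u$.

**Lemma 2.3.** *Under Assumption 2.1, Algorithm 1 creates at most $d$ centers, and for every $u$,*

$$\mathrm{TV}\big(P^{m+1}_u,P^{m+1}_{c(u)}\big)\le8e_m(u).$$

*Proof.* If $c(u)=v\neq u$, then $e_m(v)\le e_m(u)$. The bound follows from the triangle inequality through a point of $S_u\cap S_v$.

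Markov's inequality gives $P(v,S_v)>3/4$, and the sets $S_v$ of the centers are disjoint. Consider the matrix $[P(v,S_{v'})]$ indexed by centers. Each diagonal entry exceeds the sum of the other entries in its row by more than $1/2$. Replacing $P$ by $L$ changes each row by at most $1/2$ in $\ell_1$ norm. So $[L(v,S_{v'})]$ is strictly diagonally dominant, and hence nonsingular. Its rank is at most that of $L$. ∎

## 3 Main results

### 3.1 Aggregation with $d$ meta-states

Throughout, we write

$$\varepsilon=16\sqrt{\log(3d)/t}.$$

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and $t\ge2$. Each of the following can be computed deterministically in time polynomial in the input size and $t$.*

*(a) For any given $\mu$, a $d$-state model $Q$ with $\mathrm{err}_\mu(P^t,Q)\le\varepsilon$.*

*(b) A map $c$ onto at most $d$ states such that $\sum_x\pi(x)\,\mathrm{TV}(P^t_x,P^t_{c(x)})\le\varepsilon$ for every stationary $\pi$.*

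*(c) A model $Q$ with at most $dt/2$ meta-states and $\max_x\mathrm{TV}(P^t_x,Q_x)\le\varepsilon$.*

The proof is in Section 4.

**Remark 3.1 (Comparison with [20, 10]).** At lag one, hard aggregation, soft aggregation and low rank are successively weaker hypotheses. By part (b), the weakest approximately implies the strongest at logarithmic lag, with the same $d$. The work [10] recovers the parameters of an assumed one-step model. Theorem 3.1 constructs a lag-$t$ model whether or not a small one-step model exists.

**Remark 3.2 (Misspecification).** The constant $1/2$ in Assumption 2.1 leaves no residual error: $\varepsilon\to0$ as $t\to\infty$.

### 3.2 The trade-off at short lags

**Theorem 3.2 (Upper bound).** *For $t\ge2$ and $0<\eta<1$,*

$$K(d,t,\eta)\le12\,\eta^{-2}\,d^{\,1+\frac{4}{\eta(t-1)}}.$$

**Theorem 3.3 (Lower bounds).**

*(a) For all $d\ge 1$, $t\ge2$ and $\eta\le2^{-11}$, we have $K(d,t,\eta)\ge\frac1{48}d^{1+1/(5t)}$. This holds even for doubly stochastic chains started from the uniform distribution.*

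*(b) For fixed $t\ge2$ and $0\le\eta<1$, we have $K(d,t,\eta)\ge d^{1+1/(t-1)-o(1)}$ as $d\to\infty$.*

We prove Theorem 3.2 in Section 4 and Theorem 3.3 in Appendix A.

**Remark 3.3 (Sharpness).** By part (a), a guarantee of $Cd$ meta-states with error $2^{-11}$ requires $t\ge\log d/(5\log(48C))$. With Theorem 3.1, the lag at which linearly many meta-states suffice is therefore $\Theta(\log d)$. Part (b) shows that the exponent in Theorem 2.2 is optimal at lag two, even if error $0.99$ is allowed.

### 3.3 Applications

The following corollaries are proved in Appendix B. The first assumes nothing about the rank.

**Corollary 3.4 (Reversible chains).** *Let $P$ be reversible with respect to $\pi>0$. Let $d<n$, and suppose that the $(d+1)$-th largest absolute eigenvalue is $\lambda<1$. For $0<\eta<1$ there is a map $c$ onto at most $d$ states such that $\sum_x\pi(x)\mathrm{TV}(P^t_x,P^t_{c(x)})\le\eta$ whenever*

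$$t\ \ge\ \Big\lceil\frac{\log(2/\sqrt{\pi_{\min}})}{1-\lambda}\Big\rceil\cdot\Big\lceil\frac{256\log(3d)}{\eta^2}\Big\rceil .$$

No gap between the $d$-th and $(d+1)$-th eigenvalues is required. The leading eigenvalues need not be close to one.

With discounting, $d$ meta-states suffice for all starting states simultaneously.

**Corollary 3.5 (Discounted values).** *Let $0<\gamma<1$ and $D=(1-\gamma)\sum_{j\ge0}\gamma^jP^j$. Under Assumption 2.1 there is a $d$-state model $Q$ with*

$$\max_x\mathrm{TV}(D_x,Q_x)\le19\big((1-\gamma)\log(3d)\big)^{1/3}.$$

For a reward $r\in[0,1]^n$, the normalized value function is $Dr$. So one aggregation approximates the values of all rewards, at every state, to this accuracy. This applies to the chain induced by any fixed stationary policy in a low-rank Markov decision process.

**Corollary 3.6 (Learning).** *Let $P$ have rank at most $d$, let $t\ge2$, and let $J(x,y)=\pi(x)P^t(x,y)$. Suppose that we observe independent pairs from $J$, and let $0<\eta\le1/2$.*

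*(a) Any distribution $\hat J$ with $\mathrm{TV}(\hat J,J)\le\eta$ can be converted in polynomial time into a hard $d$-state model $Q$ with $\mathrm{err}_\pi(P^t,Q)=O(\varepsilon+\eta)$.*

*(b) With probability at least $0.9$, the distribution $J$ can be estimated to total variation error $O(\varepsilon+\eta)$ from*

$$O\big(\eta^{-2}\,[\,n\log(d/\eta)+d^2\log(1/\eta)\,]\big)\quad\text{pairs.}$$

**Remark 3.4 (Comparison with [12]).** Jain and Orlitsky learn rank-$d$ distributions on $[n]^2$ in polynomial time from $\tilde O(nd/\eta^2)$ pairs. They also show that $\Omega(nd/\eta^2)$ pairs are necessary in general. Part (a) turns their estimate into an aggregation model, with no anchor or conditioning assumption. For constant $\eta$ and a lag of order $\log d$, part (b) lowers the sample size from $nd$ to $n\log d+d^2$. We do not claim that the estimator in (b) is computationally efficient.

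## 4 Analysis

A low-rank step transmits at most $\log d$ nats. The information about a distant state accumulates along the path, so some step contributes little of it. We place the meta-state at that step. Bounding total variation by entropy increments is a classical tool for random walks [13, 3]. Blackwell's theorem on the tail structure of finite chains [4] is a qualitative precursor of Theorem 3.1.

### 4.1 Finding an uninformative step

**Lemma 4.1.** *Let $X_0,\dots,X_k,Y$ be a Markov chain whose last transition matrix is dominated by a vector of mass at most $b$. Then some $s\in\{1,\dots,k\}$ satisfies $I(X_s;Y\mid X_{s-1})\le(\log b)/k$.*

*Proof.* Let $q$ be the dominating vector, normalized to mass one. Then

$$I(X_k;Y)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y\mid X_k)\,\|\,q\big)\le\log b.$$

By the Markov property, $I(X_s;Y\mid X_{s-1})=H(Y\mid X_{s-1})-H(Y\mid X_s)$. These terms add up to $H(Y\mid X_0)-H(Y\mid X_k)$, which is at most $I(X_k;Y)$. ∎

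Under Assumption 2.1, $P$ need not be dominated by a vector of small mass. A Doeblin-type splitting shows that its powers nearly are.

**Lemma 4.2.** *Under Assumption 2.1, for each $j\ge1$ there are stochastic matrices $F$ and $F'$ such that $P^j=(1-2^{-j})F+2^{-j}F'$ and $F$ is dominated by a vector of mass at most $3d$.*

*Proof.* By Lemma 2.1, $L$ is dominated by a vector $p$ of mass at most $3d/2$. The entrywise minimum $\min(P_x,p)$ has mass at least $1-\|P_x-L_x\|_1\ge1/2$. Let $A_x$ be this vector normalized to mass one. Then $A_x\le2p$ and $A_x\le2P_x$. So $P=(A+R)/2$ for a stochastic matrix $R$.

Expanding according to the last occurrence of $A$ gives

$$P^j=\sum_{i=0}^{j-1}2^{-(i+1)}P^{j-1-i}AR^i+2^{-j}R^j .$$

The matrix $P^{j-1-i}AR^i$ is dominated by $2pR^i$, which has mass at most $3d$. Let $F$ be the normalized sum. It is dominated by the corresponding convex combination of these vectors. ∎

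**Lemma 4.3.** *Under Assumption 2.1, for every $\mu$ and $t\ge2$ there is an integer $1\le s\le t/2$ with $\mathbb E\,e_{t-s}(X_{s-1})\le\varepsilon/8$.*

*Proof.* Let $k=\lfloor t/2\rfloor\ge t/3$ and $j=t-k$. Take $F$ from Lemma 4.2, and draw $Y$ from row $X_k$ of $F$. By Lemma 4.1 and the inequalities of Pinsker and Jensen, some $s\le k$ satisfies

$$\mathbb E\,\mathrm{TV}\big(\mathrm{law}(Y\mid X_s),\mathrm{law}(Y\mid X_{s-1})\big)\le\sqrt{\frac{\log(3d)}{2k}} .$$

For $i\le k$, the law of $X_t$ given $X_i$ is a mixture that puts weight $1-2^{-j}$ on the law of $Y$ given $X_i$. Therefore

$$\mathbb E\,e_{t-s}(X_{s-1})\le\sqrt{\frac{3\log(3d)}{2t}}+2^{-t/2}\le2\sqrt{\frac{\log(3d)}{t}} .$$

The last step uses $2^{-t/2}\le0.75/\sqrt t$. ∎

**Proof of Theorem 3.1.** For each $s\le t/2$, run Algorithm 1 with $m=t-s$ to obtain a map $c_s$. Set

$$Q^{(s)}_x=\sum_uP^{s-1}(x,u)\,P^{t-s+1}_{c_s(u)} .$$

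By Lemma 2.3 this is a $d$-state model, and convexity gives

$$\mathrm{TV}\big(P^t_x,Q^{(s)}_x\big)\le8\sum_uP^{s-1}(x,u)\,e_{t-s}(u).\tag{2}$$

For (a), average (2) over $\mu$ and choose the best $s$. Lemma 4.3 bounds the result by $\varepsilon$.

For (b), apply Lemma 4.3 with $\mu=\pi$, so that $X_{s-1}\sim\pi$. Since $e_{t-1}\le e_{t-s}$, we get $\sum_u\pi(u)e_{t-1}(u)\le\varepsilon/8$. Hence $c=c_1$ works.

For (c), note that the models $Q^{(s)}$ do not depend on $\mu$. Pool their meta-states, and let each $x$ use its own best $s$. Lemma 4.3 with $\mu$ concentrated at $x$ gives the bound. ∎

### 4.2 Sampling meta-states at short lags

When $t\ll\log d$, even the least informative step may carry many nats. We then use a soft covering argument in the style of [19, 7].

**Proof of Theorem 3.2.** The case $d=1$ is trivial, so let $d\ge2$ and $\iota=(\log d)/(t-1)$. By Lemma 2.1 there is a distribution $q$ with $P(u,z)\le d\,q(z)$. By Lemma 4.1, some $s\le t-1$ has $I(X_s;X_t\mid X_{s-1})\le\iota$. Put

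$$B=P^{t-s},\qquad M=PB,\qquad \rho(u,z,y)=B(z,y)/M(u,y).$$

Evaluate $\rho$ at $(X_{s-1},X_s,X_t)$. Then $\mathbb E\log\rho\le\iota$ and $\mathbb E[1/\rho]\le1$. So the nonnegative variable $\log\rho-1+1/\rho$ has mean at most $\iota$. With $\Lambda=\exp(1+4\iota/\eta)$, Markov's inequality gives

$$\Pr(\rho>\Lambda)\le\eta/4.$$

Draw $z_1,\dots,z_K$ independently from $q$, where $K=\lceil4d\Lambda/\eta^2\rceil$. Define the unbiased estimate

$$\tilde M(u,y)=\frac1K\sum_{a=1}^K\frac{P(u,z_a)}{q(z_a)}B(z_a,y).$$

If $M(u,y)=0$, then $\tilde M(u,y)=0$. Otherwise, split each summand into two parts according to whether $\rho(u,z_a,y)\le\Lambda$.

The part with $\rho\le\Lambda$ is at most $d\Lambda M(u,y)$ and has mean at most $M(u,y)$. Its average over $a$ thus has standard deviation at most $\sqrt{d\Lambda/K}\,M(u,y)$. The average of the other part is nonnegative, so its expected absolute deviation is at most twice its mean. Summing over $y$ and averaging over $u=X_{s-1}$ gives

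$$\mathbb E\,\|\tilde M_u-M_u\|_1\le\sqrt{d\Lambda/K}+2\Pr(\rho>\Lambda)\le\eta .$$

Fix a sample for which the average over $u$ is at most $\eta$. Normalize the rows of $\tilde M$, replacing any zero row by $B_{z_1}$. This gives a $K$-state model $\hat M$. Normalization at most doubles the $\ell_1$ error, so $\mathrm{TV}(\hat M_u,M_u)\le\|\tilde M_u-M_u\|_1$.

By convexity, $Q=P^{s-1}\hat M$ has $\mathrm{err}_\mu(P^t,Q)\le\eta$. Finally, $K\le(4e+1)\eta^{-2}d^{1+4/(\eta(t-1))}$. ∎

## 5 Conclusion

Low rank alone guarantees a small latent variable model once the lag exceeds one. The number of meta-states falls from $d^{2-o(1)}$ at lag two, through $d^{1+\Theta(1/t)}$, to $d$ at a lag of order $\log d$. At that lag a greedy algorithm finds the model without anchor states or spectral assumptions. We have not determined the constant in the exponent $\Theta(1/t)$ for $t\ge3$, or the optimal dependence on $\eta$.

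## References

1. A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.
2. B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.
3. I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 2015.
4. D. Blackwell. Finite non-homogeneous chains. *Ann. of Math.*, 1945.
5. M. Charikar, S. Guha, É. Tardos, D. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. *J. Comput. System Sci.*, 2002.
6. J. Cohen, U. Rothblum. Nonnegative ranks, decompositions, and factorizations of nonnegative matrices. *Linear Algebra Appl.*, 1993.
7. P. Cuff. Distributed channel synthesis. *IEEE Trans. Inform. Theory*, 2013.
8. P. Deuflhard, M. Weber. Robust Perron cluster analysis in conformation dynamics. *Linear Algebra Appl.*, 2005.
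9. L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
10. Y. Duan, Z. T. Ke, M. Wang. State aggregation learning from Markov transition data. arXiv:1811.02619.
11. Y. Duan, M. Wang, Z. Wen, Y. Yuan. Adaptive low-nonnegative-rank approximation for state aggregation of Markov chains. arXiv:1810.06032.
12. A. Jain, A. Orlitsky. Linear-sample learning of low-rank distributions. arXiv:2010.00064.
13. V. Kaimanovich, A. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 1983.
14. M. Kwan, L. Sauermann, Y. Zhao. Extension complexity of low-dimensional polytopes. *Trans. Amer. Math. Soc.*, 2022.
15. D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
16. F. Noé, H. Wu, J.-H. Prinz, N. Plattner. Projected and hidden Markov models for calculating kinetics and metastable states of complex molecules. *J. Chem. Phys.*, 2013.
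17. D. Shmoys, É. Tardos, K. Aardal. Approximation algorithms for facility location problems. *STOC*, 1997.
18. S. Singh, T. Jaakkola, M. Jordan. Reinforcement learning with soft state aggregation. *NIPS*, 1994.
19. A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 1975.
20. A. Zhang, M. Wang. Spectral state compression of Markov processes. arXiv:1802.02920.
21. Z. Zhu, X. Li, M. Wang, A. Zhang. Learning Markov models via low-rank optimization. arXiv:1907.00113.

# Appendix

## A Proof of Theorem 3.3

Both parts use a shift register. Let $\Gamma$ be a stochastic matrix on a set $\Omega$. Define a chain on $\Omega^t$ by

$$(x_1,\dots,x_t)\ \longmapsto\ (x_2,\dots,x_t,y),\qquad y\sim\Gamma_{x_1}.$$

Its transition matrix $T$ is a column permutation of the tensor product of $\Gamma$ with an identity matrix. After $t$ steps, every coordinate has been updated once. Thus

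$$\operatorname{rank}T=|\Omega|^{t-1}\operatorname{rank}\Gamma,\qquad T^t=\Gamma^{\otimes t}.\tag{3}$$

We take $\mu$ uniform and write $J(x,y)=\mu(x)P^t(x,y)$. A $K$-state model with error $\eta$ yields a mixture of product distributions

$$W=\sum_{a=1}^Kw_a\,\alpha_a\otimes\beta_a\qquad\text{with}\qquad\mathrm{TV}(W,J)\le\eta.$$

### A.1 Part (a)

Define $G$ on $\mathbb Z_4$ by $G(i,i)=G(i,i+1)=1/2$. This is the classical matrix of rank three and nonnegative rank four [6]. The supports of two distinct rows share at most one point, and the same holds for columns.

Let $m=\lfloor(\log_4d)/t\rfloor$ and $N=mt$, and take $\Gamma=G^{\otimes m}$. By (3), $T$ has rank $d_0=4^N(3/4)^m\le d$. Let $P$ consist of $h=\lfloor d/d_0\rfloor$ disjoint copies of $T$. It is doubly stochastic and has rank at most $d$. Since $\log_4(4/3)>1/5$, its number of states satisfies

$$n=h4^N\ge\tfrac d2(4/3)^m\ge\tfrac38\,d^{1+1/(5t)}.\tag{4}$$

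The distribution $J$ is uniform on a set $S$ of $n2^N$ pairs.

**Lemma A.1.** *If at most a $1/256$ fraction of a nonempty rectangle $A\times B$ lies outside $S$, then $|A||B|\le2^{N+1}$.*

*Proof.* Simultaneously delete the rows and columns of the rectangle that have more than a $1/64$ fraction outside $S$. The remaining sets satisfy $|A'|\ge\frac34|A|$ and $|B'|\ge\frac34|B|$. Every row and column of $A'\times B'$ has at most a $1/32$ fraction outside $S$.

Let $X$ and $Y$ be uniform on $A'$ and $B'$. Any two rows of $A'$ have a common neighbor in $S$, so they lie in the same copy of $T$. The same holds for $B'$.

Now consider one of the $N$ coordinates, say $i$. For every possible value $v$ of $X_i$, we have $\Pr(G(v,Y_i)>0)\ge31/32$. The symmetric statement holds for every possible value of $Y_i$. There are two cases.

- If one of $X_i,Y_i$ is constant, the other takes at most two values.
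- If neither is constant, the intersection property of $G$ gives each an atom of mass at least $15/16$. Each then has entropy at most $\frac{15}{16}\log\frac{16}{15}+\frac1{16}\log48<\frac12\log2$.

In both cases $H(X_i)+H(Y_i)\le\log2$. Subadditivity of entropy gives $|A'||B'|\le2^N$, so $|A||B|\le\frac{16}{9}2^N$. ∎

**Lemma A.2.** *If $(\alpha\otimes\beta)(S^c)<2^{-10}$, then some rectangle of size at most $2^{N+1}$ has $\alpha\otimes\beta$-mass at least $1/4$.*

*Proof.* Write $\alpha$ as a mixture of uniform distributions on its nested superlevel sets. Let $A$ be a random such set, drawn with the mixture weights. Choose a median $A^*$, so that each of the events $A\subseteq A^*$ and $A\supseteq A^*$ has probability at least $1/2$. Define $B$ and $B^*$ from $\beta$ in the same way, with $B$ independent of $A$. Then $\alpha(A^*)\beta(B^*)\ge1/4$.

By Markov's inequality, $A\times B$ violates the hypothesis of Lemma A.1 with probability less than $1/4$. It contains $A^*\times B^*$ with probability at least $1/4$. So some rectangle containing $A^*\times B^*$ satisfies that hypothesis, and $|A^*||B^*|\le2^{N+1}$. ∎

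Since $W(S^c)\le2^{-11}$, the components to which Lemma A.2 applies have total weight at least $1/2$. Let $E$ be the union of their rectangles. Then $W(E)\ge1/8$, and

$$\frac19\le\frac18-2^{-11}\le J(E)\le\frac{K2^{N+1}}{n2^N}.$$

Hence $K\ge n/18$, and (4) completes the proof. ∎

### A.2 Part (b)

We need a low-rank matrix with no large positive rectangle. Kwan, Sauermann and Zhao [14] obtained a nearly maximal separation between rank and exact nonnegative rank. We give a self-contained construction with the entry bound that our argument needs.

**Lemma A.3.** *Fix an integer $\ell\ge6$. For every sufficiently large prime $q$, with $\Delta=q^\ell$, there is a $\Delta\times\Delta$ stochastic matrix $G$ such that:*

1. *$G$ has rank at most $q^5$;*
2. *all entries of $G$ are at most $q^3/\Delta$;*
3. *every rectangle on which $G$ is positive has size at most $q\Delta$.*

*Proof.* Index the rows by the polynomials $f$ of degree less than $\ell$ over $\mathbb F_q$. Index the columns by $\Delta$ independent uniformly random maps $\sigma:\mathbb F_q^2\to\{\pm1\}$. Set

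$$G_0(f,\sigma)=\Big(\sum_{v\in\mathbb F_q}\sigma(v,f(v))-1\Big)^2 .$$

This is the square of an inner product in dimension $q^2+1$. So its rank is at most $(q^2+1)^2\le q^5$.

For large $q$, each entry vanishes with probability at most $1/4$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every row has at least $\Delta/2$ nonzero entries. Nonzero entries lie in $[1,(q+1)^2]$. Normalizing the rows therefore gives a matrix $G$ with properties 1 and 2.

For property 3, fix $r=\lceil q^{3/4}\rceil$ rows and one column. Call a point of $\mathbb F_q^2$ *shared* if it lies on the graphs of at least two of these polynomials. Each graph has at most $r\ell\le q/2$ shared points. With probability at least $1-2r\exp(-q/(2r\ell))$, the shared signs on every graph sum to at most $\sqrt q$ in absolute value.

Condition on such shared signs. The sums over the unshared points of the $r$ graphs are independent, and each has between $q/2$ and $q$ terms. An entry vanishes when the corresponding sum equals a prescribed integer of absolute value at most $\sqrt q+1$. This integer has the right parity because $q$ is odd. By Stirling's formula, the event has probability at least $c_0/\sqrt q$ for an absolute constant $c_0>0$.

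Hence, for large $q$, all $r$ entries are nonzero with probability at most

$$2r\exp\big(-q/(2r\ell)\big)+\exp\big(-c_0r/\sqrt q\big)\le\Delta^{-3}.$$

The columns are independent, so a positive $r\times r$ rectangle exists with probability at most $\Delta^{2r}\Delta^{-3r}=o(1)$. If there is none, every positive rectangle has size at most $r\Delta\le q\Delta$. ∎

Fix such a matrix $G$. For a distribution $\nu$ on its support, let $I(\nu)$ be the mutual information between the two coordinates. The set of such $\nu$ with $H(\nu)\ge\log(2q\Delta)$ is compact. By property 3 it contains no product distribution, so $I$ is bounded away from zero on it. Thus there is a constant $C_G$ such that every $\nu$ on the support of $G$ satisfies

$$H(\nu)\le\log(2q\Delta)+C_G\,I(\nu).\tag{5}$$

Take $P=T$ with $\Gamma=G^{\otimes m}$, and let $N=mt$. By (3), the rank of $P$ is at most $d_m=q^{m((t-1)\ell+5)}$. Every entry of $J$ is at most $(q^3/\Delta^2)^N$.

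We follow the converse argument for Wyner's common information [19], after a change of measure. Regard $W$ as a distribution on triples $(a,x,y)$. Multiply it by $\min\{1,J(x,y)/W(x,y)\}$ and normalize, obtaining $W'$. The normalizing constant is at least $1-\eta$. So, with $\kappa=\log\frac1{1-\eta}$,

$$W'(a,x,y)\le e^\kappa W(a,x,y),\qquad W'(x,y)\le e^\kappa J(x,y).$$

Let $(Z,X,Y)\sim W'$. The second inequality gives

$$H(X,Y)\ge N\log(\Delta^2/q^3)-\kappa .$$

Let $\nu_i$ be the conditional law of $(X_i,Y_i)$ given $Z$ and the earlier coordinate pairs. It is supported on the support of $G$. The corresponding conditional law under $W$ is a product, and the relative entropy of $\nu_i$ from any product is at least $I(\nu_i)$. The chain rule therefore gives

$$\sum_{i=1}^N\mathbb E\,I(\nu_i)\le\mathrm{KL}(W'\|W)\le\kappa.$$

By (5), $H(X,Y\mid Z)=\sum_i\mathbb E\,H(\nu_i)\le N\log(2q\Delta)+C_G\kappa$. Therefore

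$$\log K\ge H(X,Y)-H(X,Y\mid Z)\ge mt(\ell-5)\log q-(1+C_G)\kappa .$$

Since $K(d,t,\eta)$ is non-decreasing in $d$ and $d_{m+1}/d_m$ is constant,

$$\liminf_{d\to\infty}\frac{\log K(d,t,\eta)}{\log d}\ge\frac{t(\ell-5)}{(t-1)\ell+5}.$$

Letting $\ell\to\infty$ proves part (b). ∎

## B Proofs for Section 3.3

**Proof of Corollary 3.4.** Let $f_i$ be eigenfunctions of $P$, orthonormal in $L^2(\pi)$ and ordered by decreasing absolute eigenvalue. The spectral representation [15, Chapter 12] gives

$$\frac{P^\tau(x,y)}{\pi(y)}=\sum_i\lambda_i^\tau f_i(x)f_i(y),\qquad\sum_if_i(x)^2=\frac1{\pi(x)}.$$

Let $L$ be the part of $P^\tau$ given by the first $d$ terms. Cauchy–Schwarz yields $\|P^\tau_x-L_x\|_1\le\lambda^\tau/\sqrt{\pi(x)}$. This is at most $1/2$ when $\tau$ is the first factor in the statement.

Apply Theorem 3.1(b) to $P^\tau$, with the second factor as the lag. For a fixed map $c$, the error cannot increase at longer lags. ∎

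**Proof of Corollary 3.5.** Let $\theta=((1-\gamma)\log(3d))^{1/3}$ and $t=\lceil\theta/(1-\gamma)\rceil$. Since $\theta/(1-\gamma)>1$, we have $2\le t\le2\theta/(1-\gamma)$. Also $\varepsilon\le16\theta$.

Run Algorithm 1 with $m=t-1$ to obtain $c$. For each $x$, take $s=s(x)$ from Lemma 4.3 with $\mu$ concentrated at $x$, and define

$$Q_x=\sum_uP^{s-1}(x,u)\,(P^tD)_{c(u)} .$$

This is a $d$-state model. Since $e_{t-1}\le e_{t-s}$, Lemma 2.3 shows that $Q_x$ is within $\varepsilon$ of $(P^iD)_x$, where $i=s-1+t\le3t/2$.

The matrix $D$ is a mixture that puts weight $\gamma^i$ on $P^iD$. So $\mathrm{TV}(D_x,(P^iD)_x)\le i(1-\gamma)\le3\theta$. The two errors add up to at most $19\theta$. ∎

**Proof of Corollary 3.6.** For (a), write $\hat J(x,y)=\hat\mu(x)\hat M(x,y)$ with $\hat M$ stochastic. Since $\mathrm{TV}(\hat\mu,\pi)\le\eta$, every stochastic matrix $Q$ satisfies

$$\big|\mathrm{err}_{\hat\mu}(\hat M,Q)-\mathrm{err}_\pi(P^t,Q)\big|\le2\eta .\tag{6}$$

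Consider the $d$-median problem on the rows of $\hat M$, with weights $\hat\mu$ and metric $\mathrm{TV}$. By Theorem 3.1(b) and (6), it has a solution of cost at most $\varepsilon+2\eta$. Restricting the centers to rows of $\hat M$ at most doubles this cost. Weighted metric $k$-median has a polynomial-time constant-factor approximation [5]. Apply it, and then use (6) again.

For (b), restrict to the support of $\pi$ and let $f(x,y)=P^t(x,y)/\pi(y)$. The time reversal of $P$ also has rank at most $d$. Applying Theorem 3.1(b) to both chains gives two partitions $c$ and $c'$, each with at most $d$ cells.

Let $E_1$ average over the $c$-cell of $x$, and let $E_2$ average over the $c'$-cell of $y$, both with weights $\pi$. These operators are contractions on $L^1(\pi\otimes\pi)$. For each of them, $f$ is within $2\varepsilon$ of a function that the operator fixes. Hence $\|f-E_if\|_1\le4\varepsilon$ for $i=1,2$, and $\|f-E_1E_2f\|_1\le8\varepsilon$.

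So $J$ is within total variation $4\varepsilon$ of the block model

$$J'(x,y)=B\big(c(x),c'(y)\big)\ \pi\big(x\mid c(x)\big)\ \pi\big(y\mid c'(y)\big),$$

where $B$ is the law of the pair of cells under $J$.

Changing $\pi$ and $B$ by $\eta$ in total variation changes $J'$ by $O(\eta)$. Taking all pairs of partitions, together with $\eta$-nets for $\pi$ and $B$, gives a class $\mathcal C$ of at most $d^{2n}(3/\eta)^{n+d^2}$ distributions. One of them is within $4\varepsilon+O(\eta)$ of $J$.

From $O(\eta^{-2}\log|\mathcal C|)$ samples, the minimum distance estimate [9] has error at most three times the best error in $\mathcal C$, plus $\eta$, with probability at least $0.9$. This gives the stated sample size. ∎
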